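# Confidence regions based on weighted averaging of test statistics that are uniformly smaller than Hotelling's ellipsoid

Claude

*Autonomous unpublished manuscript*

*Hyodo and Nishiyama (2014) averaged Hotelling's and Dempster's statistics in order to gain local power. We ask whether such an average gives a better confidence ellipsoid for a normal mean, whatever the unknown covariance matrix. It does, in every dimension $p\ge2$ and for every sample size $N>p$. With an explicit weight, the new ellipsoid has the same center and principal directions as Hotelling's and a strictly larger confidence coefficient. For every sample it has smaller volume, surface area and diameter. With an estimated weight, it keeps the nominal coverage in finite samples and becomes exponentially smaller when $p$ is proportional to $N$. Finally, averaging over the leading principal components gives a rotation equivariant region whose relative volume is exactly minimax among all confidence regions. We also find the exponential rate of the minimax value.*

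## 1. Introduction

Suppose that $x_1,\dots,x_N$ is a random sample from $\mathcal N_p(\mu,\Sigma)$, where $\mu$ and $\Sigma>0$ are unknown and $2\le p<N$. Put $n=N-1$ and $m=N-p$, and write $\bar x$ and $S$ for the sample mean and the unbiased sample covariance matrix. For a candidate value $\mu_0$, the statistics of Hotelling and of Dempster (1958) are
$$
T^2=N(\bar x-\mu_0)'S^{-1}(\bar x-\mu_0),\qquad
D_n=\frac{N(\bar x-\mu_0)'(\bar x-\mu_0)}{\operatorname{tr}S}.
$$
Fix $\alpha\in(0,1)$, and let $F_{p,m}(\alpha)$ be the upper $\alpha$ point of the $F$-distribution. Hotelling's ellipsoid
$$
C_0=\{\mu_0:T^2\le nk\},\qquad k=\frac pmF_{p,m}(\alpha),
$$
covers $\mu$ with probability $1-\alpha$.

Hyodo and Nishiyama (2014) introduced tests based on $\rho T^2/n+(1-\rho)D_n$, or equivalently on $T^2+bD_n$ with $b=n(1-\rho)/\rho$. The most powerful weight depends on the unknown direction of $\mu-\mu_0$, so they optimized it on a restricted parameter space. Later shrinkage tests, such as those of Li et al. (2020) and Robinson and Latimer (2025), put a prior on that direction. All these tests are calibrated asymptotically. A gain in power at every $(\mu,\Sigma)$ is impossible, because Hotelling's test is admissible (Stein (1956)).

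The size of the confidence region is a criterion that needs no direction. It is still related to power, since the expected volume is the integral over $\mu_0$ of the probability of accepting $\mu_0$ (Pratt (1961)). We therefore ask whether adding Dempster's statistic can make the ellipsoid smaller for every sample while raising its coverage probability for every $\Sigma$.

For known $\Sigma$, the usual region is admissible when $p\le2$ (Joshi (1969)). In higher dimensions it has been improved by Hwang and Casella (1982), Shinozaki (1989) and others; see the survey of Casella and Hwang (2012). Those improvements shrink toward a chosen point, and the gain vanishes far from that point. For $\Sigma=\sigma^2I_p$ with $\sigma^2$ unknown, Leeb and Kabaila (2017) proved that the usual region is still admissible when $p\le2$.

For completely unknown $\Sigma$, the closest earlier work concerns the triangular group; see James and Stein (1961), Hooper (1982) and Eaton and Sudderth (1999). That theory already implies that $C_0$ is dominated by a minimax region built from the Cholesky factor of $S$, so we do not claim inadmissibility itself as new. However, that region changes when the variables are reordered or rotated, and its diameter can exceed that of $C_0$. We know of no earlier finite-sample improvement of $C_0$ that is equivariant under both translations and rotations.

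We give three such improvements. The simplest is
$$
\Big\{\mu_0:\ T^2+\frac pN D_n\le nk\Big(1+\frac pN\Big)^{1/p}\Big\},\tag{1.1}
$$
which dominates $C_0$ whenever $F_{p,m}(\alpha)\ge1$. The second uses an estimated weight and attains, to exponential order, the smallest volume in the Hyodo–Nishiyama class. The third has exactly the volume of the triangular minimax region and strictly higher coverage at every $\Sigma$. Thus rotation equivariance costs nothing in the minimax sense, and the triangular region is itself inadmissible.

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 concludes. The proofs are in the appendix.

## 2. Description of the weighted averaging confidence regions and their properties

Let $\mathcal E$ be the class of ellipsoids
$$
C(b,K)=\{\mu_0:T^2+bD_n\le nK\},\qquad b\ge0,\ K>0,
$$
together with their limits as $b\to\infty$, the balls $\{\mu_0:D_n\le d\}$. The relative volume of a region $C$ is $\mathrm{RV}(C)=|C|/|C_0|$, where $|\cdot|$ is Lebesgue measure. In particular,
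$$
\mathrm{RV}(C(b,K))=\Big(\frac Kk\Big)^{p/2}\det\Big(I_p+\frac{bS}{\operatorname{tr}S}\Big)^{-1/2}.\tag{2.1}
$$

Put $y=\sqrt N(\bar x-\mu_0)$, $W=nS$ and $V=W+yy'$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $W$, with orthonormal eigenvectors $h_1,\dots,h_p$. Let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of $V/\operatorname{tr}V$. In probability statements, all statistics are evaluated at $\mu_0=\mu$.

We remove $\Sigma$ by conditioning on $V$, which is the device behind the exact tests of Läuter (1996) and Läuter et al. (1998).

**Lemma 2.1.** *(i) Let $M$ be a measurable function of $V$ with $MM'=V$. Then $\xi=M^{-1}y$ is independent of $V$ and has density proportional to $(1-\xi'\xi)^{(m-2)/2}$ on the unit ball.*

*(ii) We have*
$$
\frac{T^2}n=R,\qquad \frac{D_n}n=\frac{Rq}{1+R(1-q)},\qquad q=\sum_{i=1}^p\tau_i\omega_i^2 .
$$
*Here $R$, $\omega$ and $V$ are independent, $\omega$ is uniform on the unit sphere, and $R\sim\chi^2_p/\chi^2_m$ has density $f_R(r)\propto r^{p/2-1}(1+r)^{-N/2}$.*

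**(Proof)** See Appendix A.2.

The conditional coverage probability of $C(b,K)$ given $V$ is therefore
$$
\pi(b,K;\tau)=\Pr\Big(R+\frac{bRq}{1+R(1-q)}\le K\Big),
$$
where $\tau$ is held fixed. We use this definition on the whole simplex $\Delta=\{\tau:\tau_i\ge0,\ \sum_i\tau_i=1\}$.

We say that a convex region is *smaller than $C_0$ in every size* if its diameter and its intrinsic volumes of orders $1,\dots,p$ are all strictly smaller than those of $C_0$. Up to constants, the intrinsic volumes include the mean width, the surface area and the volume. Within $\mathcal E$, it suffices to compare volumes.

**Lemma 2.2.** *If $C\in\mathcal E$ and $\mathrm{RV}(C)<1$, then $C$ is smaller than $C_0$ in every size.*

**(Proof)** See Appendix A.2.

The first proposition answers the question of Section 1.

**Proposition 2.1.** *Let $2\le p<N$ and $\alpha\in(0,1)$, and suppose that*
$$
0<b\le\frac p{m+2},\qquad b(1+b)^{1-1/p}\le k.\tag{2.2}
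$$
*Then $C_b=C(b,k(1+b)^{1/p})$ is smaller than $C_0$ in every size, for every $S>0$. Moreover,*
$$
\inf_{\mu,\Sigma}\Pr(\mu\in C_b)\ \ge\ \min_{\tau\in\Delta}\pi\big(b,k(1+b)^{1/p};\tau\big)\ >\ 1-\alpha.\tag{2.3}
$$

**(Proof)** See Appendix A.3.

At any level $\alpha$, all sufficiently small $b>0$ satisfy (2.2). If $F_{p,m}(\alpha)\ge1$, then so does $b=p/N$, because $m+2\le N$ and $(p/N)(1+p/N)\le p/m$. This gives (1.1).

To find out how much a bounded weight can achieve, we use the first of the following conditions of Hyodo and Nishiyama (2014):

- (A1) $n,p\to\infty$ with $p/n\to c\in(0,1)$;
- (A2) $\operatorname{tr}\Sigma^i/p\to a_i\in(0,\infty)$ for $i=1,\dots,6$.

Let $\phi$ be the standard normal density and $z(\alpha)$ its upper $\alpha$ point.

**Proposition 2.2.** *Assume (A1). Let $b_n\ge0$ and $K_n>0$ be constants with $b_n\to b<\infty$ and $p\log(K_n/k)\to\kappa\in\mathbb R$. Then, uniformly in $\tau\in\Delta$,*
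$$
\pi(b_n,K_n;\tau)=1-\alpha+\phi(z(\alpha))\sqrt{\frac{1-c}{2p}}\,\{\kappa-(1-c)b\}+o(p^{-1/2}).
$$
*Hence the same expansion holds for the coverage probability, uniformly over all $\Sigma$.*

**(Proof)** See Appendix A.4.

For fixed $b$ and large $n$, the ellipsoid $C_b$ thus dominates $C_0$ if $\log(1+b)>(1-c)b$. It undercovers if the inequality is reversed. The gain in coverage is largest at $b=c/(1-c)$, which is the limit of the first bound in (2.2).

The gain can instead be spent on volume. By (2.1), the supremum of RV over $S$ tends to $\{e^\kappa/(1+b)\}^{1/2}$. Its minimum subject to $\kappa\ge(1-c)b$ is
$$
\{(1-c)e^c\}^{1/2}.\tag{2.4}
$$

An exponential gain requires a much larger weight, which we choose from the data. Suppose that $F_{p,m}(\alpha)\ge1$, and put $b_0=p/N$ and $K_0=k(1+b_0)^{1/p}$. Let $\varepsilon>0$ be the amount by which the minimum in (2.3) exceeds $1-\alpha$ at $b=b_0$. This number depends only on $(N,p,\alpha)$. Define
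$$
\hat\eta=(1+K_0)\frac{\ell_1}{\operatorname{tr}W}\log\frac1\varepsilon,\qquad
\hat q=\min\Big\{1,\frac{1+2\sqrt{\hat\eta}+2\hat\eta}p\Big\},\qquad
\hat d=\frac{nK_0\hat q}{1+K_0(1-\hat q)}.
$$
Let $\hat C$ be the member of least volume in the family
$$
C(b_0+t,\ K_0+t\hat d/n),\qquad 0\le t\le\infty.\tag{2.5}
$$
Here $t=\infty$ stands for $\{D_n\le\hat d\}$, and a tie is resolved by taking the smallest $t$. Finally, put $\hat a_1=\operatorname{tr}S/p$ and
$$
\Psi_n(\lambda)=\log\{1+(1-c)\lambda\}-\frac1p\log\det(I_p+\lambda S/\hat a_1).
$$

**Proposition 2.3.** *Suppose that $F_{p,m}(\alpha)\ge1$.*

*(i) For all $(\mu,\Sigma)$, $\Pr(\mu\in\hat C)\ge1-\alpha$. For every $S>0$, $\hat C$ is smaller than $C_0$ in every size.*

*(ii) Under (A1) and (A2),*
$$
\frac1p\log\mathrm{RV}(\hat C)=\frac12\inf_{\lambda\ge0}\Psi_n(\lambda)+o_p(1)\le-\frac{c^2}{4(c+a_2/a_1^2)}+o_p(1).
$$

*(iii) Under (A1) and (A2), the smallest member of $\mathcal E$ that contains the true mean has the same exponent:*
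$$
\frac1p\log\inf\{\mathrm{RV}(C):C\in\mathcal E,\ \mu\in C\}=\frac1p\log\mathrm{RV}(\hat C)+o_p(1).
$$

**(Proof)** See Appendix A.5.

The exponent in (ii) depends on $\Sigma$. We now determine the largest reduction that any confidence region can guarantee for all $\Sigma$. Let
$$
U_j=\sum_{i=1}^j\frac{(h_i'y)^2}{\ell_i},\qquad j=1,\dots,p,
$$
so that $nU_j$ is Hotelling's statistic computed from the first $j$ principal components of $S$. With $\ell_{p+1}=0$,
$$
\frac{T^2+bD_n}n=U_p+b\sum_{j=1}^p\frac{\ell_j-\ell_{j+1}}{\operatorname{tr}W}\,U_j .
$$
The Hyodo–Nishiyama statistic is thus one weighted average of $U_1,\dots,U_p$, and it is natural to consider others.

The law of $U=(U_1,\dots,U_p)$ depends on $\Sigma$, but $U$ lies below a pivot. Let $Y_j\sim\chi^2_1/\chi^2_{N-j}$, $j=1,\dots,p$, be independent ratios of independent chi-squared variables, and put
$$
Z_j=\prod_{i=1}^j(1+Y_i)-1,\qquad Z=(Z_1,\dots,Z_p).
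$$
The $Y_j$ have the null law of the step-down statistics of Roy (1958).

**Lemma 2.3.** *There is a function $\tilde U$ of $(y,W)$ such that $U_j\le\tilde U_j$ for all $j$, and such that $\tilde U$ has the law of $Z$ for every $\Sigma$.*

**(Proof)** See Appendix A.6.

Put $w_j=(N-j)^2/N$ for $j\le p$ and $w_{p+1}=0$. Consider the two weighted sums
$$
\Lambda^*(U)=\sum_{j=1}^{p-1}\log(1+U_j)+\frac{m+1}2\log(1+U_p),\qquad
\Lambda^\dagger(U)=\sum_{j=1}^p(w_j-w_{j+1})U_j .
$$
Let $x^*$ and $x^\dagger$ be the upper $\alpha$ points of $\Lambda^*(Z)$ and $\Lambda^\dagger(Z)$, and define
$$
C^*=\{\mu_0:\Lambda^*(U)\le x^*\},\qquad C^\dagger=\{\mu_0:\Lambda^\dagger(U)\le x^\dagger\}.
$$
Both regions are equivariant under translations, rotations and a common change of scale, outside the null event that $S$ has a repeated eigenvalue. The region $C^\dagger$ is an ellipsoid, since $\Lambda^\dagger(U)=\sum_jw_j(h_j'y)^2/\ell_j$.

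**Proposition 2.4.** *Let $2\le p<N$ and $\alpha\in(0,1)$.*

*(i) For all $(\mu,\Sigma)$, the coverage probabilities of $C^*$ and $C^\dagger$ are strictly greater than $1-\alpha$. Their relative volumes are nonrandom, and $v^*=\mathrm{RV}(C^*)<1$.*

*(ii) Every measurable confidence region $C$ with coverage probability at least $1-\alpha$ for all $(\mu,\Sigma)$ satisfies*
$$
\sup_{\mu,\Sigma}\mathrm E[\mathrm{RV}(C)]\ge v^* .
$$
*Hence $C^*$ is minimax.*

*(iii) Under (A1), both $v^*$ and $\mathrm{RV}(C^\dagger)$ equal $\exp\{-pI(c)+o(p)\}$, where*
$$
I(c)=-1-\frac{2-c}{2c}\log(1-c)>0.
$$

**(Proof)** See Appendix A.7.

The lower bound in (ii) is a Hunt–Stein argument of the kind used by Hooper (1982). The new point is that a rotation equivariant region attains it. Transferring triangular weights to the eigenvectors of $S$ is an idea of Stein and of Dey and Srinivasan (1985) in covariance estimation. There a comparison of expected losses is enough. A coverage probability requires a comparison of distributions, which Lemma 2.3 supplies.

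## 3. Numerical results

The numbers in this section are evaluations of the formulas above. No simulation is involved.

First take $p=2$, $N=10$ and $\alpha=0.05$. Hotelling's ellipse is $T^2\le10.03$, and (1.1) is $T^2+0.2D_n\le10.99$. The conditional coverage probability of the latter is about $0.953$ at $\tau=(1/2,1/2)$ and about $0.951$ at $\tau=(1,0)$. In two dimensions the improvement is therefore small.

Table 1 describes the high-dimensional case. Its last row is the exponent of $\hat C$ at $\Sigma=I_p$, which is obtained as follows. Since $\hat a_1\operatorname{tr}S^{-1}/p\to(1-c)^{-1}$ in probability, Jensen's inequality gives $\Psi_n(\lambda)\ge\Psi_n(\infty)+o_p(1)$ uniformly in $\lambda$. Also $p^{-1}\log\det S\to-1-c^{-1}(1-c)\log(1-c)$ in probability. Hence
$$
-\frac1p\log\mathrm{RV}(\hat C)\to I_0(c)=-\frac12-\frac{\log(1-c)}{2c}.
$$

**Table 1. Limiting relative volume and volume exponents**

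| $c$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Relative volume (2.4), best bounded weight | 0.997 | 0.981 | 0.908 | 0.727 | 0.496 |
| $I(c)$, for $C^*$ and $C^\dagger$ at every $\Sigma$ | 0.0009 | 0.0069 | 0.0397 | 0.1552 | 0.4071 |
| $I_0(c)$, for $\hat C$ at $\Sigma=I_p$ | 0.0268 | 0.0754 | 0.1931 | 0.4242 | 0.7792 |

For example, with $p=100$ and $c=1/2$, the leading factor $e^{-pI(c)}$ is about $0.02$. The estimated weight gains much more at $\Sigma=I_p$, whereas $C^*$ and $C^\dagger$ give the same reduction for every sample.

## 4. Conclusion

Adding a suitable multiple of Dempster's statistic improves Hotelling's ellipsoid in coverage and in every size, for all covariance matrices and all $N>p\ge2$. The weight can be chosen without reference to the direction of the mean. Averaging over principal components attains the minimax relative volume, which is exponentially small in high dimensions.

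The regions $C^*$ and $C^\dagger$ are guaranteed to reduce only the volume, and their diameters may exceed that of $C_0$. We do not claim that any of the proposed regions is admissible.

## Appendix A.

### A.1. Preliminary results

**Lemma A.1 (Quadratic forms on the sphere).** *Let $\tau\in\Delta$, let $\omega$ be uniform on the unit sphere, and put $q=\sum_i\tau_i\omega_i^2$ and $\sigma=\sum_i\tau_i^2\omega_i^2-q^2$.*

*(i) $\mathrm E q=1/p$, $\mathrm Eq^2\le3/p^2$, $0\le\sigma\le q(1-q)$, and $0<q<1$ almost surely.*

*(ii) $\mathrm E[(pq-1)\psi(q)]=2\mathrm E[\sigma\psi'(q)]$ for every $\psi\in C^1[0,1]$.*

*(iii) If $\tau_1=\max_i\tau_i$, then $\Pr(pq>1+2\sqrt{\tau_1x}+2\tau_1x)\le e^{-x}$ for $x>0$.*

**(Proof)** Part (i) follows from Jensen's inequality, $\mathrm E\omega_1^4=3/\{p(p+2)\}$, $\tau_i^2\le\tau_i$ and $p\ge2$.

The spherical Laplacian of $q$ is $-2(pq-1)$, and the squared length of its spherical gradient is $4\sigma$. Integration by parts on the sphere gives (ii).

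For (iii), write $\omega=g/\|g\|$ with $g\sim\mathcal N_p(0,I_p)$. Then $pq-1=\mathrm E[\sum_i\tau_i(g_i^2-1)\mid\omega]$. By Jensen's inequality, for $0<s<1/(2\tau_1)$,
$$
\log\mathrm Ee^{s(pq-1)}\le\sum_i\Big\{-s\tau_i-\frac12\log(1-2s\tau_i)\Big\}\le\frac{s^2\tau_1}{1-2s\tau_1}.
$$
Optimizing Chernoff's bound in $s$, as in Laurent and Massart (2000, Lemma 1), gives (iii). $\square$

For $z\in\mathbb R^p$, write $Q(z)=(z_1^2,\ z_1^2+z_2^2,\ \dots,\ z'z)$. The next lemma is classical; see Eaton and Sudderth (1999) for its role in prediction.

**Lemma A.2 (The triangular pivot).** *Let $W=LL'$, where $L$ is lower triangular with positive diagonal, and put $z=L^{-1}y$. Then $Q(z)$ has the law of $Z$, and $z$ has density*
$$
f^*(z)=\gamma_0\exp\{-\Lambda^*(Q(z))\},\qquad\gamma_0=\frac{\Gamma(N/2)}{\pi^{p/2}\Gamma(m/2)}.
$$

**(Proof)** By triangular invariance we may take $\Sigma=I_p$. The entries of $L$ are then independent, with $L_{jj}^2\sim\chi^2_{N-j}$ and $L_{ji}\sim\mathcal N(0,1)$ for $i<j$. We have
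$$
z_j=\Big(y_j-\sum_{i<j}L_{ji}z_i\Big)\Big/L_{jj}.
$$
Given $z_1,\dots,z_{j-1}$, the numerator is $\mathcal N(0,1+Q_{j-1})$, where $Q_0=0$. Hence $z_j=(1+Q_{j-1})^{1/2}t_j$, where the $t_j$ are independent with densities
$$
\frac{\Gamma((N-j+1)/2)}{\sqrt\pi\,\Gamma((N-j)/2)}(1+t^2)^{-(N-j+1)/2}.
$$
Thus $1+Q_j=(1+Q_{j-1})(1+t_j^2)$, and $t_j^2$ has the law of $Y_j$. In the product of the conditional densities of the $z_j$, the exponent of $1+Q_j$ is $-1$ for $j<p$ and $-(m+1)/2$ for $j=p$. $\square$

### A.2. Proofs of Lemmas 2.1 and 2.2

The joint density of $(y,W)$ is proportional to $(\det W)^{(m-2)/2}\exp(-\operatorname{tr}\Sigma^{-1}V/2)$. The Jacobian of the change to $(\xi,V)$ depends only on $V$, and $\det W=(1-\xi'\xi)\det V$. The density therefore factorizes, which proves Lemma 2.1 (i).

For (ii), write $V=G\operatorname{diag}(v_1,\dots,v_p)G'$ with $G$ orthogonal and $v_1\ge\dots\ge v_p$. Take $M=G\operatorname{diag}(v_i^{1/2})$ and $\omega=\xi/\|\xi\|$. Then
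$$
y'W^{-1}y=\frac{\xi'\xi}{1-\xi'\xi}=R,\qquad
\frac{y'y}{\operatorname{tr}W}=\frac{q\,\xi'\xi}{1-q\,\xi'\xi}=\frac{Rq}{1+R(1-q)}.
$$
Since $\xi$ is spherical and $\xi'\xi\sim\mathrm{Beta}(p/2,m/2)$, Lemma 2.1 follows.

We turn to Lemma 2.2. Dilate $C$ about $\bar x$ until its volume equals $|C_0|$. The dilation factor exceeds one, so it is enough to prove weak inequalities for the dilated set.

The squared semi-axes of $C_0$ are proportional to $\ell_i$. Those of $C$ are proportional to $\ell_i/(1+b\ell_i/\operatorname{tr}W)$, or are constant if $C$ is a ball. Both sequences are nonincreasing in $i$. The logarithms of the ratios of the semi-axes of $C$ to those of $C_0$ are nondecreasing in $i$ and sum to zero, so their partial sums are nonpositive. Hence the log semi-axes of $C$ are majorized by those of $C_0$.

By Kubota's formula, the $j$th intrinsic volume of an ellipsoid with semi-axes $e^{s_i}$ is a constant multiple of
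$$
\mathrm E\big[\det\{P'\operatorname{diag}(e^{2s_i})P\}^{1/2}\big],
$$
where $P$ is a uniformly distributed $p\times j$ matrix with orthonormal columns. By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $s$, so it is log-convex in $s$. The intrinsic volume is therefore convex and symmetric in $s$, as is the diameter $2\max_ie^{s_i}$. Convex symmetric functions preserve the majorization order. $\square$

### A.3. Proof of Proposition 2.1

Since $p\ge2$ and $S>0$, we have $\prod_i(1+b\ell_i/\operatorname{tr}W)>1+b$. By (2.1), $\mathrm{RV}(C_b)<1$, and Lemma 2.2 gives the first claim.

For (2.3), fix $\tau\in\Delta$ and put $K(s)=k(1+s)^{1/p}$. We show that $\pi(s)=\pi(s,K(s);\tau)$ is strictly increasing on $[0,b]$.

*Step 1: the derivative.* For $q\in[0,1]$, let $r=r(s,q)>0$ solve
$$
r+\frac{srq}\zeta=K(s),\qquad \zeta=1+r(1-q).\tag{A.1}
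$$
The derivative of the left side in $r$ is $J=1+sq/\zeta^2>0$. So $r$ is unique and smooth, and $\pi(s)=\mathrm E[F_R(r(s,q))]$, where $F_R$ is the distribution function of $R$. Implicit differentiation, together with $rq/\zeta=K(s)q/(\zeta+sq)$, gives
$$
\partial_qr=-\frac{sr(1+r)}{\zeta^2+sq},\qquad
\partial_sr=\frac{K(s)}{p(1+s)}\,\frac{1-p\gamma}J,\qquad
\gamma=\frac{(1+s)q}{\zeta+sq}.
$$
Put $\psi(q)=f_R(r)/J$. Writing $1-p\gamma=p(q-\gamma)-(pq-1)$ and applying Lemma A.1 (ii), we obtain
$$
\pi'(s)=\frac{K(s)}{p(1+s)}\,\mathrm E\Big[\psi(q)\big\{p(q-\gamma)-2\sigma\,\partial_q\log\psi\big\}\Big].\tag{A.2}
$$

*Step 2: the two terms.* Let $0<s<b$. Since $r$ decreases in $q$, the second condition in (2.2) gives
$$
r(s,q)\ge r(s,1)=k(1+s)^{1/p-1}>s.
$$
A direct calculation shows that
$$
q-\gamma=\frac{q(1-q)(r-s)}{\zeta+sq}.\tag{A.3}
$$
Next,
$$
2\,\partial_q\log f_R(r)=\Big(\frac{p-2}r-\frac N{1+r}\Big)\partial_qr=\frac{s\{(m+2)r-p+2\}}{\zeta^2+sq}.
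$$
Because $\partial_q\zeta=(1-q)\partial_qr-r<0$, we have $\partial_qJ\ge s/\zeta^2$, and so $\partial_q\log J\ge s/(\zeta^2+sq)$. The first condition in (2.2) now yields
$$
2\,\partial_q\log\psi\le\frac{s\{(m+2)r-p\}}{\zeta^2+sq}\le\frac{p(r-s)}{\zeta^2+sq}.\tag{A.4}
$$

*Step 3: the sign.* The last expression in (A.4) is positive, and $0\le\sigma\le q(1-q)$. Substituting (A.3) and (A.4) into (A.2), we find
$$
\pi'(s)\ge\frac{K(s)}{1+s}\,\mathrm E\Big[\psi(q)\,q(1-q)(r-s)\Big(\frac1{\zeta+sq}-\frac1{\zeta^2+sq}\Big)\Big].
$$
Almost surely $0<q<1$, and hence $\zeta>1$. The right side is therefore positive, and $\pi(b)>\pi(0)=1-\alpha$.

This holds for every $\tau\in\Delta$. Since $\pi(b,K(b);\tau)$ is continuous on the compact set $\Delta$, its minimum also exceeds $1-\alpha$. Averaging over $V$ proves (2.3). $\square$

### A.4. Proof of Proposition 2.2

Let $r$ solve (A.1) with $(s,K(s))$ replaced by $(b_n,K_n)$, and put
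$$
\delta=\log(r/k)=\log(K_n/k)-\log(1+b_nq/\zeta).
$$
All the following bounds are uniform in $\tau$. We have $k\to c/(1-c)$ and $\delta=O(p^{-1}+q)$. Consequently $\zeta=1+k+O(p^{-1}+q)$. By Lemma A.1 (i),
$$
\mathrm E\delta=\frac{\kappa-(1-c)b+o(1)}p,\qquad\mathrm E\delta^2=O(p^{-2}).
$$

Let $g$ be the density of $\log R$. It is the convolution of the densities $g_1$ of $\log\chi^2_p$ and $g_2$ of $-\log\chi^2_m$. These are unimodal, with maxima of order $\sqrt p$ by Stirling's formula. Hence
$$
\|g'\|_\infty\le\|g_1'\|_1\|g_2\|_\infty=2\|g_1\|_\infty\|g_2\|_\infty=O(p).
$$
The variable $\{\log R-\log(p/m)\}/(2/p+2/m)^{1/2}$ is asymptotically standard normal. Its densities are uniformly Lipschitz by the last display, so they converge uniformly to $\phi$. It follows that $g(\log k)\sim\phi(z(\alpha))\{p(1-c)/2\}^{1/2}$. By Taylor's theorem,
$$
\pi(b_n,K_n;\tau)=1-\alpha+g(\log k)\,\mathrm E\delta+O(p\,\mathrm E\delta^2),
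$$
which gives the stated expansion. $\square$

### A.5. Proof of Proposition 2.3

(i) Put $x=\log(1/\varepsilon)$. By Proposition 2.1, and by Lemma A.1 (iii) applied conditionally on $V$, the event
$$
\{\mu\in C_{b_0}\}\cap\{pq\le1+2\sqrt{\tau_1x}+2\tau_1x\}
$$
has probability at least $(1-\alpha+\varepsilon)-\varepsilon=1-\alpha$.

On this event $R\le K_0$. Since $W\le V\le(1+R)W$ in the Loewner order, we have $\tau_1\le(1+K_0)\ell_1/\operatorname{tr}W$, and so $q\le\hat q$. The function $Rq/\{1+R(1-q)\}$ increases in both arguments, which gives $D_n\le\hat d$. Thus $\mu$ lies in every member of (2.5) simultaneously, and in particular in $\hat C$.

Finally, $\mathrm{RV}(\hat C)\le\mathrm{RV}(C_{b_0})<1$, so Lemma 2.2 applies.

(ii) Under (A1) and (A2), consistency of the usual estimators of $a_1$ and $a_2$ (Hyodo and Nishiyama (2014, Lemma 2.2)) gives
$$
\operatorname{tr}S/p\to a_1,\qquad\operatorname{tr}S^2/p\to a_2+ca_1^2\tag{A.5}
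$$
in probability. Hence $\ell_1/\operatorname{tr}W=O_p(p^{-1/2})$. Because $\log(1+c)>(1-c)c$, Proposition 2.2 shows that $\sqrt p\,\varepsilon$ has a positive limit. Therefore $\hat\eta\to0$, $p\hat q\to1$ and $\hat d\to1$ in probability.

Write $b=p\lambda$. By (2.1),
$$
\frac2p\log\mathrm{RV}(C(b,K))=\Psi_n(\lambda)+\log\frac{K/k}{1+(1-c)\lambda}.\tag{A.6}
$$
In the family (2.5), $\lambda$ ranges over $[1/N,\infty]$, and
$$
\frac Kk=\frac{K_0-b_0\hat d/n}k+\lambda\,\frac{p\hat d}{nk}.
$$
The two coefficients tend to $1$ and $1-c$. The last term of (A.6) is thus $o_p(1)$ uniformly in $\lambda$. Since $|\Psi_n|\le1/N$ on $[0,1/N]$, the equality in (ii) follows.

The bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ give
$$
\Psi_n(\lambda)\le-c\lambda+\frac{\lambda^2\operatorname{tr}S^2}{2p\hat a_1^2}.
$$
Taking $\lambda=c/(c+a_2/a_1^2)$ and using (A.5) proves the inequality in (ii).

(iii) For $b=p\lambda$, the least $K$ with $\mu\in C(b,K)$ satisfies
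$$
\frac Kk=\frac Rk+\lambda\,\frac{pD_n}{nk}.
$$
Here $R/k\to1$ in probability. Also $D_n\to1$, by (A.5) and $\operatorname{Var}(y'y/\operatorname{tr}\Sigma)=O(1/p)$. So the last term of (A.6) is again uniformly $o_p(1)$, including in the limit $\lambda\to\infty$. Taking the infimum over $\lambda$ proves (iii). $\square$

### A.6. Proof of Lemma 2.3

Let $H_j=(h_1,\dots,h_j)$, and let $G_j$ consist of the first $j$ eigenvectors of $V$. Define $\tilde U_j$ by
$$
1+\tilde U_j=\frac{\det(G_j'VG_j)}{\det(G_j'WG_j)}.
$$
This is the principal component statistic of Läuter et al. (1998).

By Poincaré's separation theorem, for a positive definite matrix $A$, the leading eigenvectors maximize $\det(P'AP)$ over $p\times j$ matrices $P$ with orthonormal columns. We apply this to $V$ in the numerator and to $W$ in the denominator:
$$
1+U_j=\frac{\det(H_j'VH_j)}{\det(H_j'WH_j)}\le\frac{\det(G_j'VG_j)}{\det(G_j'WG_j)}=1+\tilde U_j.\tag{A.7}
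$$

Take $M=G\operatorname{diag}(v_i^{1/2})$ in Lemma 2.1 (i). Since $W=V-yy'$,
$$
1+\tilde U_j=(1-\xi_1^2-\dots-\xi_j^2)^{-1}.\tag{A.8}
$$
For the pivot $z$ of Lemma A.2, $1+Q_j(z)$ is the ratio of the leading $j\times j$ minors of $V$ and $W$. It therefore equals the right side of (A.8) when $M$ is taken to be the lower triangular factor of $V$. The law of $\xi$ does not depend on the choice of $M$. Hence $\tilde U$, $Q(z)$ and $Z$ have the same law. $\square$

### A.7. Proof of Proposition 2.4

(i) Let $(\Lambda,x)$ be either $(\Lambda^*,x^*)$ or $(\Lambda^\dagger,x^\dagger)$. The function $\Lambda$ is strictly increasing in each argument, so Lemma 2.3 gives
$$
\Pr(\Lambda(U)\le x)=1-\alpha+\Pr(\Lambda(U)\le x<\Lambda(\tilde U)).
$$

To see that the last term is positive, consider the open set of $(y,W)$ on which the $\ell_i$ are distinct and every $h_i'y$ is nonzero. On this set the eigenvalues of $V$ are distinct by strict interlacing, so $U$ and $\tilde U$ are continuous. Moreover $h_1$ is not an eigenvector of $V$, so (A.7) is strict for $j=1$.

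Choose a point of this set and rescale $y$ so that $\Lambda(U)=x$. After a slight further reduction of the scale, $\Lambda(U)<x<\Lambda(\tilde U)$. These inequalities persist on a neighborhood, which has positive probability for every $\Sigma$.

Now let $B=\{z:z'z\le k\}$ and $A^*=\{z:\Lambda^*(Q(z))\le x^*\}$. The regions $C_0$ and $C^*$ are the images of $B$ and $A^*$ under the same affine map
$$
z\mapsto\bar x-N^{-1/2}H_p\operatorname{diag}(\ell_i^{1/2})z .
$$
The same argument applies to $C^\dagger$, and we obtain
$$
v^*=\frac{|A^*|}{|B|},\qquad\mathrm{RV}(C^\dagger)=\Big(\frac{x^\dagger}k\Big)^{p/2}\prod_{j=1}^pw_j^{-1/2}.\tag{A.9}
$$

Put $\nu=\gamma_0e^{-x^*}$, so that $A^*=\{f^*\ge\nu\}$. Both $A^*$ and $B$ have probability $1-\alpha$ under $f^*$. They differ on a set of positive measure, because $f^*$ decreases strictly along rays and is not constant on the boundary of $B$. Therefore
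$$
\nu|A^*\setminus B|\le\int_{A^*\setminus B}f^*=\int_{B\setminus A^*}f^*<\nu|B\setminus A^*|,
$$
and $v^*<1$.

(ii) Let $\mathcal G$ be the group of affine maps whose linear part is lower triangular with positive diagonal. It is solvable and hence amenable. We use the following consequence: there are probability measures $\Pi_i$ on $\mathcal G$ such that, for each $g\in\mathcal G$, the total variation distance between $\Pi_i$ and its right translate by $g$ tends to zero. See Bondar and Milnes (1981).

Identify the sufficient statistic with $X=(\sqrt N\bar x,L)\in\mathcal G$. Identify the parameter with $\theta=(\sqrt N\mu,L_\Sigma)\in\mathcal G$, where $L_\Sigma$ is the lower triangular factor of $\Sigma$. Then $X=\theta X_0$, where the law of $X_0=(y_0,L_0)$ does not depend on $\theta$. The pivot $z_0=L_0^{-1}y_0=L^{-1}y$ has density $f^*$.

Let $\varphi(X,z)$ be the conditional probability, given $X$, that $C$ contains $\bar x-N^{-1/2}Lz$. By sufficiency it does not depend on $\theta$. Put $v(X)=\int\varphi(X,z)\,dz$. Then
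$$
\Pr(\mu\in C)=\mathrm E\varphi(\theta X_0,z_0),\qquad |B|\,\mathrm E[\mathrm{RV}(C)]=\mathrm Ev(\theta X_0).
$$
The function $\chi(X,z)=\varphi(X,z)-\min\{\nu v(X),1\}$ is bounded. For each fixed $X$, treating the cases $\nu v(X)\le1$ and $\nu v(X)>1$ separately gives
$$
\mathrm E\chi(X,z_0)\le\int(f^*-\nu)_+=1-\alpha-\nu|A^*|.
$$
By the property of $\Pi_i$ and dominated convergence,
$$
\begin{aligned}
1-\alpha-\nu|B|\sup_\theta\mathrm E[\mathrm{RV}(C)]
&\le\mathrm E\int\chi(\theta X_0,z_0)\,d\Pi_i(\theta)\\
&=\mathrm E\int\chi(\theta,z_0)\,d\Pi_i(\theta)+o(1)\\
&\le1-\alpha-\nu|A^*|+o(1).
\end{aligned}
$$
Letting $i\to\infty$ proves (ii).

(iii) Put $e_j=\log(1+Y_j)$. These variables are independent. Under (A1), uniformly in $j$,
$$
\mathrm Ee_j=(N-j)^{-1}+O(N^{-2}),\qquad\operatorname{Var}e_j=O(N^{-2}).
$$
Define
$$
\Lambda_1=\Lambda^*(Z)=\sum_{j=1}^p\frac{N+p+1-2j}2\,e_j,\qquad
\Lambda_0=\frac N2\log(1+Z_p)=\frac N2\sum_{j=1}^pe_j .
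$$
Under the density $\gamma_0(1+z'z)^{-N/2}$, the variable $z'z$ has the law of $R$, which is also the law of $Z_p$. Using this density for $B$ and $f^*$ for $A^*$, we get
$$
\gamma_0|A^*|=\mathrm E[e^{\Lambda_1};\ \Lambda_1\le x^*],\qquad
\gamma_0|B|=\mathrm E[e^{\Lambda_0};\ Z_p\le k].
$$
For $i=0,1$, the corresponding expectation lies between $\frac{1-\alpha}2e^{x'}$ and $e^{x''}$, where $x'$ and $x''$ are the quantiles of $\Lambda_i$ of orders $(1-\alpha)/2$ and $1-\alpha$. Since $\operatorname{Var}\Lambda_i=O(p)$, both quantiles equal $\mathrm E\Lambda_i+O(\sqrt p)$. Hence
$$
\frac1p\log v^*=\frac1{2p}\sum_{j=1}^p\frac{p+1-2j}{N-j}+O(p^{-1/2})
\ \to\ \frac1{2c}\int_0^c\frac{c-2u}{1-u}\,du=-I(c).
$$
Pairing $u$ with $c-u$ shows that the integral is negative.

For $C^\dagger$, put $Z_0=0$. Kolmogorov's inequality gives
$$
\max_{j\le p}\Big|\log(1+Z_{j-1})-\log\frac N{N-j}\Big|\to0
$$
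in probability. Therefore
$$
\Lambda^\dagger(Z)=\sum_jw_j(1+Z_{j-1})Y_j=\{1+o_p(1)\}\sum_j(N-j)Y_j=p\{1+o_p(1)\},
$$
and $x^\dagger/p\to1$. By (A.9) and $k\to c/(1-c)$,
$$
\frac1p\log\mathrm{RV}(C^\dagger)\to\frac12\log(1-c)-\frac1c\int_0^c\log(1-u)\,du=-I(c).\qquad\square
$$
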